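# MARKOV DECISION PROCESSES WITH GENERAL DISCOUNT FUNCTIONS AND INFINITE ACTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rewards of a Markov Decision Process are not discounted at a constant rate, the best action depends on time. For finite models with an exponentially representable discount function, this dependence is known to end: there is an optimal policy that is stationary from some time $N$. The known proofs need a gap between optimal and suboptimal actions, so they do not apply to infinite action sets.

We extend the result to compact action sets that are semialgebraic or, more generally, definable in an o-minimal structure. There is an optimal policy each of whose coordinates is eventually constant or eventually strictly monotone. It therefore converges to a stationary policy, and it is $N$-stationary when the action sets are finite. For semialgebraic models with exponentially representable discounting, the convergence is exponential. The same holds for zero-sum stochastic games with simultaneous moves.

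We also determine exactly which summable discount functions admit a convergent optimal policy in every definable model. They include the summable hyperbolic functions and discounted power law learning curves. We close with examples showing that convergence cannot be strengthened to $N$-stationarity, and that neither definability nor finiteness of the state space can be dropped.

**Contents**

1. Introduction
2. Tame sequences
3. Nonexpansive backward recursions
4. Results for general discount functions

## 1. Introduction

1.1. **The model.** We study Markov Decision Processes (MDPs) with the following data:

- A finite state space $\mathbf X$.
- For each state $x$, a nonempty compact set $\mathbf A(x)$ of actions in a Euclidean space.
- Transition probabilities $p(y|x,a)$ and rewards $r_1(x,a),\dots,r_K(x,a)$, all continuous in $a$.
- Discount functions $f_1,\dots,f_K$ which are *summable*, meaning that $\sum_n|f_k(n)|<\infty$.

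A policy $\pi$, possibly randomized and history dependent, is evaluated by

$$V(x;\pi)=\mathbb E_x^\pi\sum_{n=0}^\infty\sum_{k=1}^K f_k(n)r_k(x_n,a_n).\tag{1.1}$$

It is *optimal* if it maximizes this quantity for every $x$. When $K=1$ we write $f$ and $r$.

A deterministic Markov policy $\pi(x,n)$ is *$N$-stationary* if it does not depend on $n$ for $n\ge N$. We call it *convergent* if $\lim_n\pi(x,n)$ exists for every $x$. With finite action sets, a policy is convergent exactly when it is $N$-stationary for some $N$.

1.2. **Known results.** Feinberg and Shwartz [1] proved that finite models have $N$-stationary optimal policies when $f_k(n)=\beta_k^n$. Carmon [2, Theorem 4.3] obtained this conclusion, under a minimality assumption on the model, for an *exponentially representable* discount function. This means that

$$f(n)=\sum_{i=1}^\infty c_i\beta_i^n,\qquad 1>\beta_1>\beta_2>\cdots>0,\tag{1.2}$$

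with absolute convergence from some time on. Carmon and Shwartz [3] give the result for all finite models. Related theorems concern games of perfect information [4], several principals with different discount factors [5], and risk-sensitive criteria [6]. All of these theorems assume finitely many actions.

1.3. **Motivation for infinite action sets.** Decisions such as investment levels, service rates and mixed moves in a game range over a continuum. The method of [1, 2] compares the smallest loss caused by a wrong action with the rapidly discounted terms. As noted in [2, Section 2.3], this loss can be zero in an infinite model. There remain $\varepsilon$-optimal $N$-stationary policies [1], but they do not describe how optimal decisions behave at late times.

A continuity argument does not settle the matter either. It shows at best that late optimal actions approach the *set* of optimal actions of a limiting problem, within which they might oscillate forever. Theorem 4.1 provides an optimal policy that does not oscillate, and contains the existence statements of [2, Theorem 4.3] and [3]. Theorem 4.3 shows that its condition on the discount function is necessary. Unlike [1, 2, 3], our proof gives no algorithm and no bound on $N$.

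We borrow several ideas. Semialgebraic methods entered stochastic games with Bewley and Kohlberg [7], and o-minimal ones with Bolte, Gaubert and Vigeral [9]. The use of discounted fixed points of bounded variation in Lemma 3.2 follows Neyman [8]; see also Ziliotto [10] for general weights. These papers study limits of increasing patience, whereas here the criterion is fixed and optimality is exact. Shift-invariant ordered fields of sequences go back to Boshernitzan [11]. Enlarging a field by a limit of better and better approximations is a standard strategy for Hardy fields [12]. The change of variables in Lemma 3.6 is Minty's [13].

1.4. **The optimality equation.** Throughout, $\|\cdot\|$ is the maximum norm and $B(b,t)$ is the closed ball with center $b$ and radius $t$. For $u\in\mathbb R^{\mathbf X}$ put

$$T_n(u)(x)=\max_{a\in\mathbf A(x)}\Big\{\sum_k f_k(n)r_k(x,a)+\sum_y p(y|x,a)u(y)\Big\}.\tag{1.3}$$

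Each $T_n$ is nonexpansive (1-Lipschitz), and $\sum_n\|T_n(0)\|<\infty$. Hence $W_n=\lim_N T_n\cdots T_N(0)$ exists, and

$$W_n=T_n(W_{n+1}),\qquad W_n\to0.\tag{1.4}$$

Let $Q_n(x,a)$ be the expression in braces in eq. 1.3 with $u=W_{n+1}$. Its maximizers form the *conserving set* $\Gamma(x,n)$. Telescoping gives

$$V(x;\pi)=W_0(x)-\mathbb E^\pi_x\sum_n\big(W_n(x_n)-Q_n(x_n,a_n)\big).\tag{1.5}$$

Thus a policy is optimal if and only if, from every initial state, it almost surely uses only conserving actions.

## 2. Tame sequences

2.1. **Definable sets.** Fix an *o-minimal structure* $\mathcal R$. This is an expansion of the real ordered field in which every definable subset of the line is a finite union of points and intervals. Real parameters are allowed in definitions. In the smallest example, the definable sets are the semialgebraic sets. A model is *definable* if its action sets, rewards and transition probabilities are. Finite models are always definable.

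We use the following standard facts [14], which hold in every elementary extension of $\mathcal R$:

- Definable choice and $C^k$ cell decomposition are available.
- Definable maps do not raise dimension, and $\dim(\overline D\setminus D)<\dim D$ for nonempty definable $D$.
- Bounded definable curves have one-sided limits.
- The extreme value, mean value and inverse function theorems hold for definable maps.

The structure is *polynomially bounded* if each definable function of one variable is $O(t^j)$ as $t\to\infty$, for some $j$. Two nonzero elements of an ordered field containing $\mathbb R$ are *comparable* if the absolute value of their ratio lies between two positive reals. We write $M\langle w\rangle$ for the set of values at $w$ of functions definable with parameters in $M$. Three further facts are needed.

**(F1)** There is a polynomially bounded o-minimal structure $\mathbb R_{\mathrm{an}^*}$ which defines, on $[0,1]$, every series $\sum c_\alpha t^\alpha$ whose exponents form a well-ordered subset of $[0,\infty)$ and which converges absolutely at some $t>1$ [15]. Its expansion $\mathbb R_{\mathrm{an}^*,\exp}$ by the exponential function is o-minimal [16].

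**(F2)** If $\mathcal R$ is polynomially bounded, a definable function of one variable either vanishes for small $t>0$ or equals $ct^\alpha(1+o(1))$ as $t\downarrow0$, with $c\neq0$ [17].

**(F3)** (The valuation property [16, Section 9].) Let $\mathcal R$ be polynomially bounded, let $\mathcal R\preceq M\preceq M'$ be elementary extensions, and let $t\in M'\setminus M$. If $t-b$ is comparable with an element of $M$ for every $b\in M$, then so is every nonzero element of $M\langle t\rangle$.

2.2. **Tame sets and tame fields.** Let $\mathcal G$ be the ring of real sequences, where sequences that agree for large $n$ are identified. Inequalities in $\mathcal G$ are meant for large $n$. Define

$$(Sg)(n)=g(n+1),\qquad \Delta g=g-Sg,\qquad (\Sigma g)(n)=\sum_{k\ge n}g(k),$$

the last for summable $g$. The shift $S$ is a bijection of $\mathcal G$.

A subset of $\mathcal G$ is *tame* if, for every finite tuple $h$ of shifts of its members and every definable set $D$, the truth value of "$h(n)\in D$" is eventually constant. In the semialgebraic structure, a single sequence $f$ is tame exactly when every polynomial in $f(n),\dots,f(n+j)$, for every $j$, is eventually positive, eventually negative or eventually zero.

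A *tame field* is a tame set that contains the constants and is closed under $S$, $S^{-1}$ and all definable functions. Every tame set generates a tame field. A tame field is *exponential* if each nonzero member has the form $c\gamma^n(1+o(1))$ with $c\ne0$ and $\gamma>0$.

There are two basic examples. First, take $\mathcal R=\mathbb R_{\mathrm{an}^*}$ and let

$$H_0=\{F(e^{-n}):F\text{ definable}\}.$$

By o-minimality and (F2), this is an exponential tame field. It contains every $\gamma^n$. It also contains every exponentially representable $f$. Indeed, if eq. 1.2 converges absolutely at time $N$, then $f(n)=F(e^{N+1-n})$ for $n>N$, where

$$F(t)=\sum_i c_i\beta_i^{N+1}t^{-\log\beta_i}.$$

The exponents increase and the series converges absolutely at $t=e$, so (F1) applies.

Second, in any $\mathcal R$ the restrictions to the integers of definable functions form a tame field. For $\mathbb R_{\mathrm{an}^*,\exp}$ this field contains $H_0$, the hyperbolic functions $(1+\alpha n)^{-\gamma/\alpha}$, and the discounted learning curves $\beta^n(c_1+c_2(n+n_0)^{-\alpha})$.

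**Lemma 2.1.** *Let $H$ be a tame field. A first-order statement about a tuple $h$ holds in $H$ if and only if it holds for $h(n)$ in $\mathcal R$ for all large $n$. In particular, $H$ is an elementary extension of $\mathcal R$, and $S$ is an automorphism of $H$. Every member of $H$ is eventually constant or eventually strictly monotone.*

*Proof.* Interpret definable relations by eventual truth and use induction on formulas. Tameness handles negation, and definable choice handles existential quantifiers. The last assertion holds because $\Delta h$ has an eventually constant sign. □

An $H$-definable set $D$ or map $F$ thus gives real sets $D_n$ or maps $F_n$ for large $n$. We extend partial maps by zero. Shifting the parameters of $F$ gives a map $F^S$ with $S(F(b))=F^S(Sb)$.

2.3. **Maximal fields.** We say that $H$ is *maximal of type A* if it is maximal among tame fields. It is *maximal of type B* if $\mathcal R$ is polynomially bounded and $H$ is maximal among exponential tame fields. By Zorn's lemma, every tame set lies in a field of type A, and $H_0$ lies in a field of type B.

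**Lemma 2.2.** *Let $H$ be a tame field and $w\in\mathcal G^m$. Suppose that*

*(a) for every $H$-definable $D$, the truth value of "$w(n)\in D_n$" is eventually constant;*

*(b) $w=F(Sw)$ for some $H$-definable $F$.*

*Then some tame field contains $H$ and the coordinates of $w$. If $H$ is maximal of type A, then $w\in H^m$. The same holds for type B, provided that*

*(c) every nonzero element of $H\langle w\rangle$ is comparable with an element of $H$.*

*Proof.* By (b), $S^{-1}H\langle w\rangle\subset H\langle w\rangle$. So $H'=\bigcup_{j\ge0}S^jH\langle w\rangle$ is an increasing union, closed under $S^{\pm1}$ and under definable functions. Every finite tuple from $H'$ is a shift of a tuple from $H\langle w\rangle$, so $H'$ is tame by (a).

In a tame field the ratio of comparable elements has a finite nonzero limit. Hence $H'$ is exponential if $H$ is exponential and (c) holds. In both cases maximality gives $H'=H$. □

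**Lemma 2.3.** *(i) If $H$ is maximal of type A and $u=p\,Su+q$ with $p,q\in H$ and $p>0$, then $u\in H$.*

*(ii) If $H$ is maximal of either type and $e\in H$ is summable, then $\Sigma e\in H$.*

*Proof.* Let $H$ be any tame field and $u=p\,Su+q$ as in (i). For $b\in H$, the sequence $t=u-b$ satisfies $t=p\,St+c$ with $c\in H$. If $c>0$, then for large $n$ the inequality $t(n)\le0$ implies $t(n+1)<0$. The case $c<0$ is symmetric, and if $c=0$ the sign of $t$ is preserved. So $u-b$ has an eventually constant sign.

An $H$-definable subset of the line is a finite union of points and intervals with endpoints in $H\cup\{\pm\infty\}$. Therefore $u$ satisfies (a) and (b) of Lemma 2.2. This proves (i). It also proves (ii) for type A, since $u=\Sigma e$ satisfies $u=Su+e$.

For type B, suppose that $u=\Sigma e\notin H$, and let $b\in H$. If $b\not\to0$, then $u-b$ is comparable with $b$. If $b\to0$, then $u-b=\Sigma(e-\Delta b)$. Here $e-\Delta b$ is a nonzero summable member of $H$, so it equals $c\gamma^n(1+o(1))$ with $\gamma<1$ and is comparable with its tail sum. Now (F3) gives condition (c), and so $u\in H$, a contradiction. □

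2.4. **Scales.** A *scale* is a positive element $E$ of a tame field that tends to zero. It is decreasing, so $0<\Delta E<E$.

**Lemma 2.4.** *Let $E$ be a scale and $g$ an element of the same tame field.*

*(i) If $|g|\le E$, then $|\Delta g|\le\Delta E$.*

*(ii) If $g$ is bounded, then $\Delta g=o(\Delta E/E)$.*

*Proof.* In (i), the sequences $E\pm g$ are nonnegative, eventually monotone and tend to zero. Hence they are eventually nonincreasing.

In (ii), $|\Delta g|$ is summable. On the other hand $\Delta E/E$ is not, because the products of $1-\Delta E/E=SE/E$ tend to zero. The ratio of these two sequences has a limit in $[0,\infty]$, which must be $0$. □

## 3. Nonexpansive backward recursions

3.1. **A non-oscillation theorem.** This section does not involve an MDP, and the letters $a,x,y$ denote vectors.

**Theorem 3.1.** *Let $H$ be maximal of either type. Let $T$ be an $H$-definable map such that $T_n:\mathbb R^m\to\mathbb R^m$ is nonexpansive for large $n$ and $\|T(0)\|$ is summable. If $v\in\mathcal G^m$ satisfies $v=T(Sv)$ and $v\to0$, then $v\in H^m$.*

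For the rest of the section we assume that $v\notin H^m$. We first show that every approximate solution in $H^m$ can be improved. We then find a definable manifold of least dimension near the approximate solutions, and make it almost invariant. Finally, we solve the recursion projected onto that manifold. This solution will belong to $H^m$ and admit no improvement, which is a contradiction.

3.2. **Approximate solutions.** Define the *residual* $\rho(a)=\|a-T(Sa)\|$. Nonexpansiveness gives $\|a-v\|\le\rho(a)+S\|a-v\|$. So if $a\to0$ and $\rho(a)$ is summable, then $\|a-v\|\le\Sigma\rho(a)$.

Let $\mathcal E$ be the set of scales $E\in H$ for which some $a_E\in H^m$ satisfies $a_E\to0$ and $\rho(a_E)\le\Delta E$. Fix one such $a_E$ for each $E\in\mathcal E$. Then

$$\|a_E-v\|\le E.\tag{3.1}$$

If $a\in H^m$ tends to zero, then $\rho(a)>0$, since $a\ne v$. Lemma 2.3(ii) therefore gives

$$\Sigma\rho(a)\in\mathcal E\quad\text{whenever } a\in H^m,\ a\to0,\text{ and }\rho(a)\text{ is summable}.\tag{3.2}$$

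Taking $a=0$ shows that $\mathcal E\neq\emptyset$. By Lemma 2.4(i), a scale that exceeds a member of $\mathcal E$ is itself in $\mathcal E$.

**Lemma 3.2.** *If $E\in\mathcal E$, then $SE\in\mathcal E$, and $E'=o(E)$ for some $E'\in\mathcal E$. In particular, $\mathcal E$ is closed under multiplication by positive reals.*

*Proof.* Write $a=a_E$. The vector $T(Sa)$ tends to zero and has residual at most $S\rho(a)\le\Delta(SE)$. Hence $SE\in\mathcal E$.

For large $n$, the map

$$u\mapsto\frac{T\big(Sa+(SE)u\big)-a}{E}$$

is a contraction with ratio $SE/E$. It preserves the unit ball, because $\rho(a)+SE\le E$. Its unique fixed point is definable, and so gives a bounded $u\in H^m$. Put $a'=a+Eu=T(Sa+(SE)u)$. By Lemma 2.4(ii),

$$\rho(a')\le (SE)\|\Delta u\|=o(\Delta E).$$

By eq. 3.2 we may take $E'=\Sigma\rho(a')$. □

From now on, "for small $E$" means for all $E\in\mathcal E$ below some fixed member of $\mathcal E$.

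**Lemma 3.3.** *There is $E_*\in\mathcal E$ such that $\lambda=\Delta E_*/E_*$ has the following properties.*

*(i) $\lambda E\le\Delta E$ for small $E$.*

*(ii) For every $E\in\mathcal E$ there is $E'\in\mathcal E$ with $\Delta E'\le\lambda E$.*

*Proof.* Part (i) holds for any choice of $E_*$. Indeed, for small $E$ the ratio $E/E_*$ is a scale. It therefore decreases, which means that $SE\le(1-\lambda)E$.

If $\mathcal E$ is closed under squaring, take any $E_*$. By Lemma 2.4(ii), $\Delta(E^2)\le2E\,\Delta E\le\lambda E$, so $E'=E^2$ works.

Otherwise choose $E_*\in\mathcal E$ with $E_*^2\notin\mathcal E$. Then $E_*^2$ is below every member of $\mathcal E$, so by Lemma 3.2, $E_*^2/E$ is a scale for every $E\in\mathcal E$. Since it decreases, $SE/E\ge(1-\lambda)^2\ge1-2\lambda$. Thus $E'=E/2$ works. □

3.3. **An ideal approximate solution.** Consider the following conditions on a vector $a$:

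$$\|a-a_E\|\le2E,\qquad \rho(a)\le\lambda E\qquad(E\in\mathcal E).\tag{3.3}$$

Any finitely many of them are satisfied by $a_{E'}$ for small $E'$, by eq. 3.1 and Lemmas 2.4(i) and 3.3(ii). By the compactness theorem of first-order logic, there is an elementary extension $(L,S)$ of $(H,S)$ and a vector $a\in L^m$ satisfying all of them. We fix this $a$. The map $S$ is an automorphism of $L$. Below, $H$-definable sets are interpreted in $L$. Their definitions use the language of $\mathcal R$ and parameters from $H$, but never the symbol $S$.

Put

$$I=\{t\in L:|t|\le E\text{ for all }E\in\mathcal E\},$$

and write $b\equiv b'$ if $b-b'\in I^m$. By Lemma 3.2, $I$ is a convex real subspace of $L$ and $SI=I$. Eq. 3.3 says in particular that $\rho(a)\in\lambda I$.

An element of $L$ is *finite* if its absolute value is below some real number, and *infinitesimal* if it is below every positive real number. For fixed scales and real bounds, the assertions of Lemma 2.4 are first-order statements about $(H,S)$, so they hold in $L$. Together with Lemma 3.3(ii), they give

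$$\Delta I\subset\lambda I,\qquad \Delta t/\lambda\text{ is infinitesimal for every finite }t\in L.\tag{3.4}$$

A property holds *around* $b$ if it holds on $B(b,E)$ for some $E\in\mathcal E$. It then holds around every $b'\equiv b$. We also need three notions concerning points.

- The *rank* of $b\in L^m$ is the least dimension of an $H$-definable set containing $b$. It cannot increase under an $H$-definable map.
- The point $b$ is *reduced* if no $b'\equiv b$ has smaller rank.
- A point $x\in L^d$ is *generic* if every $H$-definable set containing $x$ contains $B(x,E)$ for some $E\in\mathcal E$.

If $x\in L^d$ has rank $d$, cell decomposition shows that every $H$-definable set containing $x$ is a neighborhood of $x$. It also shows that every $H$-definable map is $C^k$ near $x$, for each $k$. A generic point of $L^d$ has rank $d$, so such maps are even $C^k$ around it. If $x$ is generic then so is $Sx$, because $SH=H$ and $S\mathcal E\subset\mathcal E$.

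**Lemma 3.4.** *Let $b\in L^m$ be reduced, of rank $d$. There are a coordinate projection $\Pi:L^m\to L^d$ and an $H$-definable map $\varphi$ such that $x=\Pi b$ is generic and $\varphi(x)=b$. Around $x$, the map $\varphi$ is $C^1$, $\Pi\varphi=\mathrm{id}$, and all entries of the Jacobian $\varphi'$ lie in $[-1,1]$.*

*Proof.* The case $d=0$ is trivial. Otherwise $b$ lies in a $d$-dimensional $H$-definable cell. So $b=\varphi_0(x_0)$, where $\varphi_0$ inverts a coordinate projection of that cell and $x_0\in L^d$ has rank $d$.

Choose $\Pi$ to maximize $|\det\Pi\varphi_0'(x_0)|$. The maximum is at least 1. By the inverse function theorem, $x_0$ is an isolated point of the fiber of $\Pi\varphi_0$ over $x=\Pi b$. That fiber has finitely many isolated points, and each can be defined from $x$ by its place in the lexicographic order. Hence $b=\varphi(x)$ for some $H$-definable $\varphi$, and $x$ has rank $d$.

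The identities $\varphi\Pi\varphi_0=\varphi_0$ and $\Pi\varphi=\mathrm{id}$ hold at $x_0$ and $x$ respectively, and hence near these points. Therefore

$$\varphi'(x)=\varphi_0'(x_0)\big(\Pi\varphi_0'(x_0)\big)^{-1}.$$

By Cramer's rule and the choice of $\Pi$, its entries lie in $[-1,1]$.

Let $D\ni x$ be $H$-definable. Choose an open $H$-definable set $U$ with $x\in U\subset D$ on which $\varphi$ has the three stated properties. It suffices to show that $U\supset B(x,E)$ for some $E\in\mathcal E$. If not, a nearest point $x'$ of the complement of $U$ satisfies $\|x-x'\|\in I$. On the segment $[x,x')\subset U$ the map $\varphi$ is $d$-Lipschitz, so it has a limit $b'\equiv b$ at $x'$. Since $\Pi b'=x'\notin U$, we have $b'\in\overline{\varphi(U)}\setminus\varphi(U)$. This $H$-definable set has dimension less than $d$, which is impossible because $b$ is reduced. □

**Lemma 3.5.** *Let $x$ be generic and $g$ an $H$-definable scalar function.*

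*(i) If $g(x)\in I$, then for every real $\varepsilon>0$ all partial derivatives of $g$ are bounded by $\varepsilon$ around $x$.*

*(ii) If $|g(x)|\le1$, then for some $E\in\mathcal E$ they are bounded by $1/E$ around $x$.*

*Proof.* By genericity it is enough to prove the bounds at $x$. Let $e_i$ be the $i$-th unit vector.

(i) Suppose that $|\partial_ig(x)|>\varepsilon$. On some $B(x,E)$ the function $g$ is $C^1$, both $g$ and $\partial_i g$ have constant sign, and $|\partial_ig|>\varepsilon$. But $|g(x)|<\varepsilon E$, so $g(x+Ee_i)$ and $g(x-Ee_i)$ have opposite signs. This is a contradiction.

(ii) On some $B(x,2E)$ the function $g$ is $C^2$, $|g|\le1$, and $\partial_i^2g$ has constant sign. So $\partial_ig(x)$ lies between the slopes of the two chords from $x$ to $x\pm2Ee_i$. Both slopes are bounded by $1/E$. □

3.4. **Reducing the rank while keeping the residual small.** An arbitrary reduced point $b\equiv a$ has residual in $I$. We need a residual in $\lambda I$, which can be a stronger requirement when $\lambda\to0$.

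**Lemma 3.6.** *There is a reduced $c\equiv a$ with $\rho(c)\in\lambda I$.*

*Proof.* Define $Zu=u-\Delta u/\lambda$, so that $Su=(1-\lambda)u+\lambda Zu$. The map $Z$ is additive, and it preserves $I^m$ by eq. 3.4. Let $R(z)$ be the unique solution of

$$R(z)=T\big((1-\lambda)R(z)+\lambda z\big).$$

It exists by the contraction principle for large $n$, and hence in $H$ and in $L$. The map $R$ is $H$-definable and nonexpansive. Also,

$$\|a-R(Za)\|\le\rho(a)+(1-\lambda)\|a-R(Za)\|,$$

so $R(Za)\equiv a$.

Choose a reduced $z\equiv Za$, and put

$$c=R(z),\qquad c^+=(1-\lambda)c+\lambda z.$$

Then $c\equiv a$, and therefore $Zc\equiv z$. It follows that

$$c^+-Sc=\lambda(z-Zc)\in\lambda I^m.\tag{3.5}$$

Since $c=T(c^+)$, this gives $\rho(c)\in\lambda I$.

It remains to prove that $c$ is reduced. Let $b\equiv a$ be reduced, of rank $d$, and let $d'$ be the rank of $z$. The rank of $c=R(z)$ is at most $d'$, so it suffices to show that $d'\le d$.

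By Lemma 3.4, write $b=\varphi(\Pi b)$ and $z=\psi(y)$, with $y\in L^{d'}$ generic. Put $h=\mathrm{id}-\varphi\Pi$, so that $h(b)=0$. Around $b$, the first derivatives of $h$ are bounded by 2. By Lemma 3.5(ii), applied to the entries of $\varphi'$, its second derivatives are bounded there by $1/E_1$ for some $E_1\in\mathcal E$. The same holds for $h^S$ around $Sb$, with $SE_1$ in place of $E_1$. Note that $c\equiv b$ and $c^+\equiv Sc\equiv Sb$.

Consider the $H$-definable maps

$$\alpha=R\circ\psi,\qquad g=\frac{h^S\circ\big((1-\lambda)\alpha+\lambda\psi\big)-(1-\lambda)\,h\circ\alpha}{\lambda}.$$

Since $h(c)\in I^m$, eq. 3.5 gives

$$g(y)=\frac{h^S(c^+)-h^S(Sc)}{\lambda}+Z\big(h(c)\big)\in I^m.$$

By Lemma 3.5(i), $g'(y)$ is infinitesimal. On the other hand, the chain rule gives

$$g'(y)=(h^S)'(c^+)\,\psi'(y)+(1-\lambda)\,\frac{(h^S)'(c^+)-h'(c)}{\lambda}\,\alpha'(y).\tag{3.6}$$

The matrix $\alpha'(y)$ is finite, because $R$ is nonexpansive and $\psi$ is $d'$-Lipschitz around $y$. The fraction in eq. 3.6 equals

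$$\frac{(h^S)'(c^+)-(h^S)'(Sc)}{\lambda}-\frac{\Delta\big(h'(c)\big)}{\lambda}.$$

By eq. 3.5, the first term has entries in $I/SE_1$, and these are infinitesimal because $SE_1\in\mathcal E$. The second term is infinitesimal by eq. 3.4. Thus $h'(c)\psi'(y)$ is infinitesimal.

Let $M_1$ and $M_2$ be the real matrices infinitesimally close to $h'(c)$ and $\psi'(y)$. Then $M_1M_2=0$. The matrix $M_2$ has rank $d'$, since it contains a $d'\times d'$ identity submatrix. The matrix $M_1$ is the identity on $\ker\Pi$, so its kernel has dimension at most $d$. Hence $d'\le d$. □

3.5. **Returning to real sequences.** We can now finish the argument.

*Proof of Theorem 3.1.* Take $c$ from Lemma 3.6. By eq. 3.3, $\|c-a_E\|\le3E$ for all $E\in\mathcal E$. Apply Lemma 3.4 to $c$, writing $c=\varphi(x)$ with $x=\Pi c\in L^d$ generic. Put $P=\varphi\Pi$. Then $P(c)=c$, and around $c$ the map $P$ is $d$-Lipschitz and satisfies $P\circ P=P$.

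Define

$$\delta(\xi)=\lambda^{-1}\big\|P\big(T(\varphi^S(\xi))\big)-T(\varphi^S(\xi))\big\|.$$

We have $\delta(Sx)\le(d+1)\rho(c)/\lambda\in I$. By Lemma 3.5(i), $\delta\le E$ on $B(Sx,5E)$ for small $E$. Consequently, the following statements hold for small $E$:

1. On $B(a_E,2E)$, the map $P$ is continuous and $P\circ P=P$.
2. $P$ has a fixed point in $B(a_E,3E)$.
3. If $u\in B(Sa_E,2SE)$ and $P^S(u)=u$, then $\|P(T(u))-T(u)\|\le\Delta E$.

For the third, note that $u=\varphi^S(\Pi u)$ and $\|\Pi u-Sx\|\le5SE\le 5E$, and use Lemma 3.3(i). These are first-order statements with parameters in $H$. So, for each small $E$, they hold over the reals for all large $n$.

Let

$$C_n^E=\{u\in B(v(n),E(n)):P_n(u)=u\}.$$

For large $n$ this set is compact, by eq. 3.1 and statement 1. It is nonempty, by eq. 3.1 and statement 2 applied to $E/4$. If $u\in C^E_{n+1}$, then $\|T_n(u)-v(n)\|\le E(n+1)$, and statement 3 gives

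$$\|P_nT_n(u)-v(n)\|\le E(n+1)+\Delta E(n)=E(n).$$

Thus there is $N_E$ such that, for $n\ge N_E$, the set $C_n^E$ is nonempty and compact and $P_nT_n$ maps $C^E_{n+1}$ continuously into it.

Fix a small $E_0$. For $E\le E_0$, enlarge $N_E$ so that $N_E\ge N_{E_0}$ and $E(n)\le E_0(n)$ for $n\ge N_E$. On the compact space $\prod_{n\ge N_{E_0}}C_n^{E_0}$, consider the closed conditions

$$w(n)=P_nT_n(w(n+1))\quad(n\ge N_{E_0}),\qquad w(n)\in C^E_n\quad(E\le E_0,\ n\ge N_E).\tag{3.7}$$

Any finitely many of them can be satisfied. To do so, take a time $n$ later than all those involved, choose $w(n)$ in the smallest of the relevant sets $C_n^E$, and iterate backwards. Hence some $w$ satisfies them all.

We check the hypotheses of Lemma 2.2. Condition (b) is part of eq. 3.7. For (a), let $D$ be an $H$-definable set containing $c$. By genericity, $\varphi^{-1}(D)\supset B(x,5E)$ for small $E$. So every fixed point of $P$ in $B(a_E,2E)$ lies in $D$. This statement transfers to large $n$, and gives $w(n)\in D_n$. Applying the same argument to complements proves (a). It also shows that $g(w)\mapsto g(c)$ is an isomorphism of ordered fields from $H\langle w\rangle$ onto $H\langle c\rangle=H\langle x\rangle$ which fixes $H$.

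For type B we also need (c). Let $M=H\langle x_1,\dots,x_{i-1}\rangle$ and $b=g(x_1,\dots,x_{i-1})\in M$. The function $\xi_i-g(\xi_1,\dots,\xi_{i-1})$ has $i$-th partial derivative 1. By Lemma 3.5(i), $x_i-b\notin I$, so $|x_i-b|>6E$ for some $E\in\mathcal E$. Since $|x_i-(\Pi a_E)_i|\le3E$, the element $x_i-b$ is comparable with $(\Pi a_E)_i-b\in M$. Applying (F3) successively for $i=1,\dots,d$ proves (c).

Therefore $w\in H^m$. By eq. 3.7 and statement 3, $w\to0$ and $\rho(w)\le\Delta E$ for small $E$. Eq. 3.2 now shows that $\Sigma\rho(w)$ is a least element of $\mathcal E$. This contradicts Lemma 3.2. □

## 4. Results for general discount functions

4.1. **Convergent optimal policies.** Applying Theorem 3.1 to the optimality equation gives the main result.

**Theorem 4.1.** *Consider a definable model whose discount functions $f_1,\dots,f_K$ are summable and form a tame set. There is a deterministic Markov optimal policy $\pi$ with the following properties, for every state $x$.*

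*(i) Each coordinate of $\pi(x,n)$ is eventually constant or eventually strictly monotone. In particular, $\pi$ is convergent.*

*(ii) For every partition of $\mathbf A(x)$ into finitely many definable sets, $\pi(x,n)$ remains in one of them from some time on. In particular, if the action sets are finite, then $\pi$ is $N$-stationary for some $N<\infty$.*

*If $\mathcal R=\mathbb R_{\mathrm{an}^*}$, which covers all semialgebraic models, and every $f_k$ is exponentially representable, then the assumptions on the $f_k$ hold automatically. In this case $\pi$ can be chosen to satisfy also:*

*(iii) For each coordinate $q(n)$ of $\pi(x,n)$ there is a finite (possibly empty) or infinite list of nonzero reals $d_i$ and rates $1>\gamma_1>\gamma_2>\cdots>0$ as follows. If the list is finite, then $q(n)=\lim q+\sum_i d_i\gamma_i^n$ for large $n$. If it is infinite, then for every $J$,*

$$q(n)=\lim q+\sum_{i=1}^Jd_i\gamma_i^n+o(\gamma_J^n).$$

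*Proof.* Let $H$ be maximal of type A and contain the $f_k$. The map in eq. 1.3 is $H$-definable. By eq. 1.4 and Theorem 3.1, the coordinates of $W$ belong to $H$.

Let $\pi(x,n)$ be the lexicographically least point of the nonempty compact set $\Gamma(x,n)$. This policy is optimal by eq. 1.5. It is a fixed definable function of $f_1(n),\dots,f_K(n)$ and $W_{n+1}$, so its coordinates belong to $H$. Lemma 2.1 gives (i), and tameness gives (ii).

Exponentially representable functions are summable and lie in $H_0$. For them, repeat the argument with a field $H\supset H_0$ that is maximal of type B. Then $q-\lim q$ is either zero or $d_1\gamma_1^n(1+o(1))$ with $\gamma_1<1$. Since $\gamma_1^n\in H$, we may subtract $d_1\gamma_1^n$ and repeat. This proves (iii). □

The limiting policy can often be identified. Suppose that $K=1$, $f$ is eventually positive, and $f(n+1)/f(n)\to\beta<1$. Then $W_n/f(n)$ is bounded and has coordinates in $H$, so it converges to some $U$. Dividing eq. 1.4 by $f(n)$ and passing to the limit gives

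$$U(x)=\max_a\Big\{r(x,a)+\beta\sum_yp(y|x,a)U(y)\Big\},$$

with the maximum attained at $\lim_n\pi(x,n)$. So the limit is an optimal stationary policy for the constant discount factor $\beta$.

Theorem 3.1 also applies to games, where infinite action sets arise from mixing.

**Corollary 4.2.** *Consider a zero-sum stochastic game with finitely many states and actions, simultaneous moves, and the criterion in eq. 1.1. Suppose that the discount functions are summable and form a tame set. Then both players have optimal Markov strategies in which the probability of each action, at each state, is eventually constant or eventually strictly monotone. These strategies converge, and their supports are constant from some time on. If the discount functions are exponentially representable, the strategies can be chosen so that the probabilities have expansions as in Theorem 4.1(iii).*

*Proof.* Replace the maximum in eq. 1.3 by the value of the corresponding matrix game. The resulting map is nonexpansive in $u$ and semialgebraic in $(f_1(n),\dots,f_K(n),u)$, and eq. 1.4 holds as before. Let each player use the lexicographically least optimal mixed action in the matrix game $Q_n(x,\cdot,\cdot)$. By the telescoping identity in eq. 1.5, each player then guarantees $W_0(x)$. As in the previous proof, all the probabilities belong to $H$. □

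4.2. **Necessity of tameness.** For the converse we use a *test model*, whose optimal action reveals the current discount ratios.

Fix $j\ge1$, a sign $s\in\{\pm1\}$, a compact set $A$ and a continuous map $u:A\to[0,1]^j$. The states are $0,1,\dots,j$ and an absorbing state $\partial$. Only state 0 offers a choice, and $\mathbf A(0)=A$.

- At state 0, action $a$ earns $-s\sum_i u_i(a)^2/(4j)$. The process stays at 0 with probability $1/2$, moves to $i\in\{1,\dots,j\}$ with probability $u_i(a)/(2j)$, and otherwise moves to $\partial$.
- State $i\ge2$ leads to $i-1$, and state 1 leads to $\partial$.
- The reward at state 1 is $s$. At states $2,\dots,j,\partial$ it is zero.

Then $W_{n+1}(i)=sf(n+i)$ for $1\le i\le j$, and so

$$Q_n(0,a)=\frac12W_{n+1}(0)+\frac{s}{4j}\sum_{i=1}^j\big(2u_i(a)f(n+i)-u_i(a)^2f(n)\big).\tag{4.1}$$

Starting from 0, the process is at 0 with positive probability at every time. Hence an optimal Markov policy maximizes eq. 4.1 for every $n$.

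**Theorem 4.3.** *Let $f$ be summable. Every definable model with discount function $f$ has a convergent optimal policy if and only if $f$ is tame.*

*Proof.* Sufficiency is Theorem 4.1. Assume conversely that convergent optimal policies always exist.

First use the test model with $j=s=1$, $A=\{0,1\}$ and $u(a)=a$, but double the reward at state 0. Then

$$Q_n(0,1)-Q_n(0,0)=\tfrac12\big(f(n+1)-f(n)\big).$$

One of the two actions is conserving for all large $n$, so $f$ is eventually weakly monotone. If $f$ is eventually zero, it is tame. Otherwise, since $f\to0$, we can choose $s$ so that $sf$ is eventually positive and nonincreasing. For large $n$ put

$$\beta(n)=f(n+1)/f(n)\in(0,1],\qquad b^j(n)=\big(\beta(n),\dots,\beta(n+j-1)\big).$$

Given a continuous definable $g:[0,1]^j\to\mathbb R$, use the test model with

$$A=\{(b,\iota)\in[0,1]^j\times\{\pm1\}:\iota g(b)\ge0\},\qquad u_i(b,\iota)=b_1\cdots b_i.$$

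For large $n$, eq. 4.1 is maximized exactly when $u_i=f(n+i)/f(n)$ for all $i$, that is, when $b=b^j(n)$. Along a convergent policy, $\iota$ is eventually constant. So $g(b^j(n))$ is eventually nonnegative or eventually nonpositive.

Let $D\subset\mathbb R^j$ be nonempty, closed and definable, and let $t(n)$ be the distance from $b^j(n)$ to $D$. The difference $t(n+1)-t(n)$ is a continuous definable function of $b^{j+1}(n)$. Hence $t$ is eventually weakly monotone. Being nonnegative, it is eventually zero or eventually positive.

By cell decomposition, every definable set is a Boolean combination of closed definable sets. Thus $\beta$ is tame, and it lies in a maximal field $H$ of type A. Since $f=\beta^{-1}Sf$, Lemma 2.3(i) gives $f\in H$. □

4.3. **Examples.** Four examples mark the limits of Theorem 4.1. In the first three,

$$f(n)=2^{-n}+4^{-n},\qquad \beta(n)=\frac{f(n+1)}{f(n)}=\frac12-\frac1{4(2^n+1)}.$$

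**Example 4.1.** *Convergence cannot be replaced by $N$-stationarity.*

Take the test model with $j=s=1$, $A=[0,1]$ and $u(a)=a$. Its data are polynomial. The only conserving action at state 0 and time $n$ is $\beta(n)$, which is strictly increasing. So no optimal policy is $N$-stationary. With the discount function $(n+1)^{-2}$ instead, the optimal action converges at rate $1/n$. Thus Theorem 4.1(iii) does not extend to all tame discount functions.

**Example 4.2.** *Compactness and continuity do not suffice.*

Take $j=s=1$, the compact set

$$A=\{(\beta(n),(-1)^n):n\ge0\}\cup\{(1/2,1),(1/2,-1)\},$$

and let $u$ be the first coordinate. The only conserving action at state 0 and time $n$ is $(\beta(n),(-1)^n)$. So no optimal policy converges.

**Example 4.3.** *A countable state space with two actions.*

Take states $0,z,y_0,y_1,\dots$ and an absorbing state $\partial$ with reward zero. At $y_k$ one may either move to $\partial$ with no reward, or earn $\beta(k+1)$ and move to $z$. State $z$ has reward $-1$ and leads to $\partial$. Thus

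$$W_n(y_k)=f(n)\max\{\beta(k+1)-\beta(n),0\},$$

which is positive exactly when $k\ge n$. Choose $p_k>0$ decreasing so fast that

$$\sum_kp_k\le\tfrac12,\qquad \sum_{k>n}p_k<p_n\big(\beta(n+1)-\beta(n)\big)\quad\text{for all }n.$$

At state 0 the reward is zero, and the action is a choice of parity. The process stays at 0 with probability $1/2$, moves to each $y_k$ of the chosen parity with probability $p_k$, and otherwise moves to $\partial$. At time $n-1$ the contribution of $y_n$ outweighs those of all the other $y_k$ together. So the only conserving action is the parity of $n$, and every optimal policy alternates forever.

**Example 4.4.** *A positive mixture of exponentials that is not tame.*

The ordering of the rates in eq. 1.2 matters even when all coefficients are positive. For $i\ge1$ put

$$\beta_i=\tfrac12-4^{-i},\qquad c_1=1,\qquad c_{i+1}=c_i(\beta_i/\beta_{i+1})^{8^i}.$$

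Let $t_i(n)=c_i\beta_i^n$ and $f=\sum_it_i$. Since $\log(\beta_{i+1}/\beta_i)\ge4^{-i}$, the sum $\sum c_i$ is finite and $f$ is summable. Moreover,

$$t_{i+1}(n)/t_i(n)=(\beta_{i+1}/\beta_i)^{n-8^i}.$$

At $n=2\cdot8^k$ the largest term is $t_{k+1}$. At $n=8^k$ the two largest terms are $t_k=t_{k+1}$. In both cases the remaining terms shrink by a factor of at least $\exp(2^k)$ with each step away from the largest ones.

Now let

$$m_l=(\tfrac12-S)^lf=\sum_i4^{-il}t_i,\qquad l=0,1,2.$$

The ratio $m_0m_2/m_1^2$ tends to 1 along $n=2\cdot8^k$ and to $34/25$ along $n=8^k$. It is a rational function of shifts of $f$ and is not eventually monotone. By Lemma 2.1, $f$ is not tame, even in the semialgebraic structure. By Theorem 4.3, some semialgebraic model with this discount function has no convergent optimal policy.
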